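# The Round Complexity of Moment-Based Policy Optimization in Offline Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline policy optimization often alternates between fitting a reward model to moments of the logged data and improving the policy against that model. For one such method, Yang et al. (2023) bound the squared policy gradient after $T$ iterations by $O(1/T)$ plus an estimation error. We determine, up to logarithmic factors, how far the dependence on $T$ can be improved. Our learner knows the context distribution, the logging policy and the policy class. In each round it reads polynomially many moments of its choice to inverse-polynomial accuracy. Rewards lie in $[0,1]$, density ratios are at most $W$, and the output must be nearly stationary and nearly as good as the initial policy. With only a bounded score and a smooth value function, we prove that $1/T$ is optimal. If the Hessian of the log-policy is also bounded, the optimal rate is $\widetilde\Theta(\min\{\sqrt W\,T^{-3/2},\,T^{-6/5}\})$. This is faster than any black-box method can guarantee for general smooth functions. We also prove matching bounds at every higher order of smoothness.

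## 1 INTRODUCTION

In offline contextual bandits, a learner improves a policy using data collected by a different logging policy. A common approach summarizes the log in a reward model and optimizes the policy in simulation. A model that is accurate for one policy can be misleading for the next, so the model is refitted as the policy changes.

The DROPO algorithm of Yang et al. (2023) follows this pattern. Each iteration fits a robust reward model that matches moments of the log, then takes one gradient step on simulated context-action pairs. Their Theorem 4.6 assumes a bounded score, a bounded density ratio and a smooth value function. It bounds the squared gradient by $O(1/T)$ plus an error that does not decrease with $T$.

The rate $1/T$ is optimal for black-box smooth optimization (Carmon et al., 2020), even with polynomially many parallel queries (Zhou et al., 2025). A value function has more structure than a black box, however. Its dependence on the policy is known, and the unknown reward enters linearly. This leads us to ask: *if every refit may use any moments of the log, how many refits are needed to find a stationary policy?*

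We answer this question up to logarithmic factors, for known contexts and policies and bounded rewards. Our contributions are the following.

- We prove a lower bound for all randomized methods that read the log through approximate moments and must nearly preserve the initial value (Theorem 4.3). It allows unlimited computation and exact derivatives of the value function. Under the regularity assumptions of Yang et al. (2023), it shows that $1/T$ cannot be improved.
- We give a trust-region method that attains the lower bound when the log-policy has bounded derivatives up to order $p+1$, for any $p\ge1$ (Theorem 4.5). For $p=1$ and constant $W$, it reaches gradient norm $\epsilon$ in $O(\epsilon^{-4/3})$ rounds, compared with $O(\epsilon^{-2})$ for policy gradient.
- The two bounds also match in $W$. Coverage therefore controls the number of optimization rounds, in addition to its familiar effect on statistical error.

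Table 1: Optimal squared gradient after $T$ rounds, up to logarithmic factors. The black-box column is for general functions of the corresponding smoothness.

| Regularity | Black box | This paper |
|---|---|---|
| Bounded score, smooth value | $T^{-1}$ | $T^{-1}$ |
| Two bounded derivatives of $\log\pi_\theta$ | $T^{-1}$ | $\min\{W^{1/2}T^{-3/2},\,T^{-6/5}\}$ |
| $p+1$ bounded derivatives, $p\ge1$ | $T^{-\frac{2p}{p+1}}$ | $\min\{W^{\frac1{p+1}}T^{-\frac{2p+1}{p+1}},\,T^{-\frac{4p+2}{2p+3}}\}$ |

## 2 RELATED WORK

**Offline Policy Gradient** The closest work is Yang et al. (2023), which builds on the moment-matching regression of Chen et al. (2016). We keep its use of simulated contexts and its stationarity criterion, and let the features change in every round. A bounded log-policy Hessian is a standard sufficient condition for smoothness of the value (Xu et al., 2020). Paczolay et al. (2026) prove sample lower bounds for policy gradient with black-box feedback. We count rounds and give the learner the whole policy class.

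**Complexity of Stationary Points** For functions with a Lipschitz $p$-th derivative, the dimension-free black-box complexity is $\Theta(\epsilon^{-(p+1)/p})$ (Birgin et al., 2017; Carmon et al., 2020). Polynomial parallelism does not reduce it (Zhou et al., 2025). For constant $W$, our exponent is the black-box exponent with $p$ replaced by $2p+1$. Our hard instance uses the monotone chain idea of Carmon et al. (2020). Its square-root weights are inspired by the tree embedding of Bourgain (1986). Moment access is the statistical query model of Kearns (1998), and we hide information by the orthogonality argument of Blum et al. (1994).

**Optimization with Surrogates** Correcting a surrogate with true derivatives is an established technique (Alexandrov et al., 1998; Woodworth et al., 2023), related in spirit to doubly robust estimation (Dudík et al., 2011). Wu et al. (2023) prove an $O(1/T)$ rate for a method with a kernel surrogate. Jiang et al. (2024) learn a Hessian model online and obtain dimension-dependent improvements. Our model update is the boosting step of Trevisan et al. (2009) and Hébert-Johnson et al. (2018). We apply it to Taylor remainders of the density ratio, whose small norm forces each update to make substantial progress.

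## 3 PROBLEM SETUP

Contexts follow $P_x$, the action set is finite, and rewards $r\in[0,1]$ have mean $\bar r(x,a)$. The value of a policy $\pi_\theta$, $\theta\in\mathbb R^d$, is
$$V(\theta)=\mathbb E_{x\sim P_x,\,a\sim\pi_\theta(\cdot|x)}[\bar r(x,a)].$$
The learner knows $P_x$, the logging policy $\beta$ and the policy class. It starts at $\theta=0$ and does not know $\bar r$.

**Definition 3.1.** *A $(T,k,\lambda)$ moment method runs for at most $T$ rounds. In each round it chooses at most $k$ functions $\psi(x,a,r)\in[-1,1]$. For each, it receives an arbitrary number within $\lambda$ of $\mathbb E[\psi]$ under the logging distribution. It may be adaptive and randomized, and its computation is unrestricted.*

This covers methods that use the log through averages of bounded functions, including importance-weighted and doubly robust estimates of values and derivatives. Such a method can be run on an i.i.d. log by splitting it into $T$ batches. By Hoeffding's inequality, batches of size $\lceil2\lambda^{-2}\log(2kT/\zeta)\rceil$ give valid answers with probability $1-\zeta$. Our lower bound does not cover methods that inspect individual records.

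**Definition 3.2.** *A parameter $\theta$ is an $\epsilon$-solution if $\|\nabla V(\theta)\|\le\epsilon$ and $V(\theta)\ge V(0)-\epsilon$.*

The second condition excludes policies that are stationary because they saturate at a poor value. Our lower bound uses this condition.

## 4 OPTIMAL RATES FOR MOMENT METHODS

We first state the assumptions. Norms of derivative tensors are operator norms.

**Assumption 4.1.** *For all $\theta,x,a$, we have $\pi_\theta(a|x)\le W\beta(a|x)$.*

**Assumption 4.2 (order $p$).** *For all $x,a$, the map $\theta\mapsto\log\pi_\theta(a|x)$ is $C^{p+1}$, and $\|\nabla^j\log\pi_\theta(a|x)\|\le1$ for all $\theta$ and $1\le j\le p+1$.*

Bounds of the form $G^j$ reduce to this case by rescaling $\theta$. For $p=0$, these are the score and coverage assumptions of Yang et al. (2023), with coverage imposed on the whole class.

Set $\varepsilon_0(T,W)=T^{-1/2}$. For $p\ge1$, set
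$$\varepsilon_p(T,W)=\frac{(\bar WT)^{1/(2p+2)}}{T},\qquad \bar W=\min\big\{W,\;T^{\frac{2p+1}{2p+3}}\big\}.$$
The last column of Table 1 is $\varepsilon_p^2$. Hidden constants depend only on $p$.

### 4.1 Lower Bound

**Theorem 4.3.** *For each integer $p\ge0$ there is $c_p>0$ such that the following holds. Let $W\ge2$, $T,k\ge1$, $0<\lambda\le1$ and $\mathcal L=\log(2kT/\lambda)$. There exist:*

- *a finite contextual bandit with a logging policy and a policy class of dimension $O(T\mathcal L)$ satisfying Assumptions 4.1 and 4.2;*
- *a class $\mathcal F$ of $e^{O(T\mathcal L)}$ Bernoulli reward models, each with 1-Lipschitz $\nabla V$.*

*For every $(T,k,\lambda)$ moment method, there are a model in $\mathcal F$ and a valid answering rule under which the method outputs a $c_p\,\varepsilon_p(T,W)/\mathcal L^4$-solution with probability at most $1/10$. This remains true if every round also reveals $V$ and all its derivatives exactly at $k$ parameters, chosen together with the moments.*

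The proof is in Appendices A.2–A.4. It hides a chain of secrets in the reward, and each round reveals only one of them. The main difficulty is to fit a long chain inside a bounded reward while keeping every score bounded. We use a clock coordinate that makes distant links insensitive to the parameter. These links can then be amplified in the policy and stored with small coefficients in the reward.

**Remark 4.4.** For $p=0$ and 1-Lipschitz $\nabla V$, gradient ascent matches the bound. Estimate the gradient by $\hat g$ with error at most $\epsilon/4$, stop if $\|\hat g\|\le3\epsilon/4$, and otherwise add $\hat g$ to $\theta$. Each step gains at least $3\epsilon^2/32$, so $O(\epsilon^{-2})$ rounds suffice.

The theorem also limits fixed features. With a fixed bounded feature map $\phi$, logged rewards enter DROPO only through the averages of $r\phi$ and $r^2$. Its population version, with these moments known to tolerance $\lambda$, is therefore a one-round method. No number of simulated gradient steps lets it guarantee a $c_p/\log^4(2k/\lambda)$-solution.

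### 4.2 A Matching Algorithm

For a reference policy $\mu$, let $w_\theta=\pi_\theta/\mu$. Then $V(\theta)=\langle w_\theta,\bar r\rangle$ in $L^2(P_x\times\mu)$. Define
$$P(h)=\sum_{j=1}^p\frac{\nabla^jV(\theta)[h^{\otimes j}]}{j!},\qquad R(h)=w_{\theta+h}-\sum_{j=0}^p\frac{\nabla^jw_\theta[h^{\otimes j}]}{j!}.$$
These satisfy
$$V(\theta+h)-V(\theta)=P(h)+\langle R(h),\bar r\rangle. \tag{4.1}$$
The learner knows $R(h)$ and can estimate $P$ by importance weighting. Given an estimate $\hat P$ and a reward model $\hat r$, it optimizes
$$M(h)=\hat P(h)+\langle R(h),\hat r\rangle.$$
If $M$ predicts well, the policy improves or is already stationary. If it predicts badly, a feature of small norm correlates with $\bar r-\hat r$, and the model improves.

**Algorithm 1** Trust Region with Remainder Refitting

**Inputs:** $p$, $W$, $\epsilon$. Set $\delta=(\epsilon/\min\{W,1/\epsilon\})^{1/(2p+1)}$, $\theta=0$ and $\hat r=0$.

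If $W\le1/\epsilon$, set $\mu=\beta$ and $W_0=W$. Otherwise set $\mu=\pi_0$ and $W_0=e^2$, and reset $\mu\leftarrow\pi_\theta$, $\hat r\leftarrow0$ after every $\lceil1/\delta\rceil$ moves.

Let $K=(p+1)!\sqrt{W_0}\,\delta^p$. To *refit with $\phi$* means to set $\hat r\leftarrow\hat r+\epsilon\phi/(5K^2)$.

Estimate the derivatives of $V$ of orders $1,\dots,p$ at $0$. Then repeat:

1. Choose $h$ maximizing $M(h)-\epsilon\|h\|/2$ over $\|h\|\le\delta$.
2. In one round, estimate $V(\theta+h)-V(\theta)$ by $\hat\Delta$, and estimate the derivatives of orders $1,\dots,p$ at $\theta+h$. Call the gradient estimate $\hat g$.
3. If $\hat\Delta\ge\epsilon\delta/4$, *move*: set $\theta\leftarrow\theta+h$.
4. Else, if $M(h)-\hat\Delta\ge\epsilon\delta/4$, refit with $\phi=-R(h)/\delta$.
5. Else, if $\|\hat g-\nabla M(h)\|\ge\epsilon/4$, refit with $\phi=\partial_vR(h)$, where $v$ is the unit vector along $\hat g-\nabla M(h)$.
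6. Else, **output** $\theta+h$.

**Theorem 4.5.** *Suppose Assumptions 4.1 and 4.2 hold with $p\ge1$. Let $0<\epsilon\le1$, $k\ge(d+1)^p$ and $\lambda\le\epsilon/(100\,(p+1)!\,Wd^{p/2})$. For all valid answers, Algorithm 1 outputs an $\epsilon$-solution within*
$$O\bigg(\frac1\epsilon\Big(\frac{\min\{W,1/\epsilon\}}{\epsilon}\Big)^{\frac1{2p+1}}\bigg)$$
*rounds. Thus, with these moment budgets, $T$ rounds suffice for $\epsilon=O(\varepsilon_p(T,W))$.*

The proof is in Appendix A.1.

**Remark 4.6.** The two theorems apply at a common budget. Take $k=1/\lambda=(2WT)^{C}$ with $C=C(p)$ large. The hard instance then has dimension $O(T\log(2WT))$, and this budget suffices for Algorithm 1. The bounds differ by a factor $O(\log^4(2WT))$ in $\epsilon$.

Algorithm 1 can also run on one exact $p$-th order evaluation of $V$ per round. Hence the same rates are optimal, up to logarithms, for that oracle when the contexts and policy class are known. We make no optimality claim for sample size or running time.

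## 5 CONCLUSION AND FUTURE WORK

We have determined, up to logarithms, how many rounds of moment access are needed to find a stationary policy that nearly preserves the initial value. The rate $1/T$ is optimal under a bounded score and a smooth value. One more bounded derivative of the log-policy improves it to $T^{-3/2}$ under constant coverage. Two questions remain: whether the logarithmic gap can be closed, and whether one method can be optimal in both rounds and samples.

## A PROOFS OF THE MAIN RESULTS

### A.1 Convergence of Algorithm 1

*Proof of Theorem 4.5.* Put $B=(p+1)!$ and $\eta=\epsilon/100$, and note that $\delta\le1$. The chain rule gives $\|\nabla^j\pi_\theta\|\le B\pi_\theta$ for $j\le p+1$.

**Estimates.** For each partial derivative $\partial^\alpha$ of order $1,\dots,p$, query $r\,\partial^\alpha\pi/(BW\beta)$ at the required parameter. For the increment, query $r(\pi_{\theta+h}-\pi_\theta)/(\delta W\beta)$. There are at most $(d+1)^p$ such functions, all with values in $[-1,1]$.

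After rescaling, each derivative tensor has error at most $BW\lambda d^{p/2}\le\eta$, and $\hat\Delta$ has error at most $\eta\delta$. For $\|h\|\le\delta$ it follows that
$$|\hat P(h)-P(h)|\le2\eta\delta,\qquad\|\nabla\hat P(h)-\nabla P(h)\|\le3\eta. \tag{A.1}$$

**Output.** At termination, the tests in steps 3 and 4 have failed, so $M(h)<\epsilon\delta/2$. Comparison with $h=0$ gives $M(h)\ge\epsilon\|h\|/2$. Hence $h$ is an interior maximizer, which implies $\|\nabla M(h)\|\le\epsilon/2$. The test in step 5 has also failed, so
$$\|\nabla V(\theta+h)\|\le\epsilon/2+\epsilon/4+\eta\le\epsilon.$$
Moreover, $V(\theta+h)-V(\theta)\ge M(h)-\epsilon\delta/4-\eta\delta\ge-\epsilon$.

**Moves.** Each move increases $V$ by at least $\epsilon\delta/5$. Thus $V(\theta)\ge V(0)$ throughout, the output is an $\epsilon$-solution, and there are at most $5/(\epsilon\delta)$ moves.

**Refits.** We have $w_{\theta'}\le W_0$ throughout every trust region. When $\mu=\beta$, this is Assumption 4.1. Otherwise $\theta'$ is within distance 2 of the parameter of $\mu$, and the score bound applies.

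Consequently $\|w_{\theta'}\|^2\le W_0\,\mathbb E_\mu w_{\theta'}=W_0$. Taylor's formula with integral remainder gives $\|R(h)\|\le\delta K$ and $\|\partial_vR(h)\|\le K$. So $\|\phi\|\le K$ in every refit.

By (4.1) and (A.1), either refit condition implies
$$\langle\phi,\bar r-\hat r\rangle\ge\epsilon/4-4\eta\ge\epsilon/5.$$
A refit therefore decreases $\|\bar r-\hat r\|^2$ by at least
$$\frac{2\epsilon^2}{25K^2}-\frac{\epsilon^2}{25K^2}=\frac{\epsilon^2}{25K^2}.$$
This squared norm is at most 1 when $\hat r=0$. Hence there are at most $25B^2W_0\delta^{2p}/\epsilon^2$ refits per reference policy.

There is one reference policy if $W\le1/\epsilon$, and there are at most $1+5/\epsilon$ otherwise. The total number of rounds is
$$O\Big(\frac1{\epsilon\delta}+\frac{\min\{W,1/\epsilon\}\,\delta^{2p}}{\epsilon^2}\Big).$$
Substituting $\delta$ proves the theorem. □

### A.2 A Chain with a Clock

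The remaining subsections prove Theorem 4.3. Their auxiliary notation is independent of Section 4.2 and Appendix A.1.

Set $n=T+3$ and $\Lambda=C_*\log(2kn/\lambda)$. The constant $C_*=C_*(p)$ is chosen sufficiently large at the end. No other constant $c$ or $C$ depends on it.

**Secrets.** Let $D=\lceil200\Lambda\rceil$. Choose $\mathcal S\subset\{\pm D^{-1/2}\}^D$ of size $\lceil e^\Lambda\rceil$ with pairwise inner products at most $0.2$. Such a set exists by a union bound, since a random pair violates the condition with probability at most $e^{-D/50}$. Distinct elements satisfy $\|s+s'\|<1.6$. Therefore
$$\text{if }\|v\|\le1,\text{ at most one }s\in\mathcal S\text{ has }\langle v,s\rangle\ge0.8. \tag{A.2}$$
The secrets are $s_1,\dots,s_n\in\mathcal S$.

**Coordinates.** The variables are a clock $y\in\mathbb R$ and blocks $u_1,\dots,u_n\in\mathbb R^D$. For a large absolute constant $A$, let $\rho_j=(A^2+(y-j)^2)^{1/4}$ for all integers $j$. For $1\le j\le n$, put
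$$v_j=\frac{u_j}{\sqrt{\rho_j^2+\|u_j\|^2}},\qquad t_j=\|u_j\|-10\rho_j.$$
For $j\le0$ and $j=n+1$, let $v_j=s_j$ be a fixed public element of $\mathcal S$. Write $\xi_j=\langle v_j,s_j\rangle$.

With sums over $-1\le j\le n+1$ and constants independent of $A$, we have
$$|\rho_j'|\le\frac1{2\rho_j},\qquad|\rho_j^{(q)}|\le C_q\rho_j^{1-2q},$$
$$\sum\rho_j^{-1}\le C\sqrt n,\quad\sum\rho_j^{-2}\le C\log n,\quad\sum\rho_j^{-3}\le\frac C{\sqrt A},\quad\sum\rho_j^{-4}\le\frac CA. \tag{A.3}$$
The sums follow by comparison with integrals.

**The chain.** Fix smooth nondecreasing functions with the following properties:

- $\Psi=0$ on $(-\infty,0.8]$ and $\Psi=1$ on $[0.9,\infty)$.
- $\Phi$ is convex, $\Phi=0$ on $(-\infty,0]$, and $\Phi'=1$ on $[1,\infty)$.
- $\sigma=1$ on $(-\infty,-1]$, $\sigma=2$ on $[1,\infty)$, and $\sum_{j\in\mathbb Z}\sigma'(y-j)=1$.

For the last property, take $\sigma'$ to be the convolution of $\mathbf 1_{[-1/2,1/2]}$ with a smooth probability density supported on that interval.

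Define $\ell_j=\Psi(\xi_j)(3+\xi_{j-1}+\xi_j+\xi_{j+1})/6$ for $j\le n$, and $\ell_j=0$ for $j>n$. Then $0\le\ell_j\le1$, and $\ell_j=1$ for $j<0$. Set
$$H=\sum_{j=0}^n\sigma(y-j)\ell_j,\qquad U=U_0(y)-\sum_{j=1}^n\Phi(t_j),$$
where $U_0(0)=0$ and $U_0'(y)=-\frac12+\sum_{j<0}\sigma'(y-j)$. Only $H$ depends on the secrets. We have $0\le H\le3n$, $U\le1$ and $U(0)=0$.

**Lemma A.1.** *There are absolute constants $A$ and $c_0>0$ such that $\|\nabla(H+U)\|\le c_0/\sqrt{\log n}$ implies $\xi_n>0.8$.*

*Proof.* Write $F=H+U$, $\gamma_i=\partial H/\partial\xi_i$ and $g_i=\Phi'(t_i)$. Every $\ell_j$ is nondecreasing in each $\xi_i$. Thus $0\le\gamma_i\le C$, and
$$\gamma_i\ge\ell_j/6\qquad\text{for }1\le i\le n,\quad0\le j\le n,\quad|i-j|\le1. \tag{A.4}$$
With $N_i=\sqrt{\rho_i^2+\|u_i\|^2}$, differentiation gives
$$\nabla_{u_i}F=\frac{\gamma_i}{N_i}(s_i-\xi_iv_i)-g_i\frac{u_i}{\|u_i\|}. \tag{A.5}$$
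The last term is zero when $t_i\le0$.

*Step 1: all blocks are bounded.* By (A.5), $g_i\le C/\rho_i+\|\nabla_{u_i}F\|$. This is less than 1 for large $A$ and small $c_0$. Hence $t_i<1$ and $\|u_i\|\le11\rho_i$. By (A.3) and Cauchy–Schwarz, we can fix $A$ so that also
$$\sum_{i=1}^n g_i\rho_i^{-2}\le C/\sqrt A\le1/8. \tag{A.6}$$

*Step 2: if $1\le i\le n$, $|y-i|\le2$ and $\gamma_i\ge1/24$, then $\xi_i\ge0.9$.* Write (A.5) as $(\gamma_i/N_i)(s_i-\zeta v_i)$. Here $\zeta\ge\xi_i$, with equality if $t_i\le0$. By Step 1, $N_i\le C\sqrt A$. For small $c_0$ we therefore have
$$\|s_i-\zeta v_i\|\le10^{-3}.$$
If $t_i\le0$, the left side is at least $1-\|v_i\|^2\ge1/101$, which is impossible. So $\|v_i\|>0.99$. Since $s_i$ is within $10^{-3}$ of the line through $v_i$, we obtain $|\xi_i|\ge0.98$. A negative $\xi_i$ would give
$$\langle s_i-\zeta v_i,v_i\rangle\le\xi_i(1-\|v_i\|^2)\le-0.98/122,$$
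which is also impossible.

*Step 3: the links next to the clock agree.* Suppose that $\xi_n\le0.8$, so $\ell_n=0$. Let $J=\lfloor y\rfloor$.

If $\ell_j\ge1/4$ for some $j\in\{J,J+1\}$, then $j<n$. By (A.4) and Step 2, each of $\xi_{j-1},\xi_j,\xi_{j+1}$ is at least $0.9$; for nonpositive indices this holds by definition. It follows that $\ell_j\ge3/4$ and $\ell_{j\pm1}\ge3.8/6>1/4$. The same argument then applies to the other index. Hence $\ell_J$ and $\ell_{J+1}$ are both below $1/4$ or both at least $3/4$.

*Step 4: the clock can move.* Consider the direction $e=(1,(\rho_i'u_i/\rho_i)_{i=1}^n)$. Step 1 and (A.3) give $\|e\|\le C\sqrt{\log n}$. We have $\partial_ev_i=0$, and $\partial_et_i=t_i\rho_i'/\rho_i$ wherever $g_i>0$. Therefore
$$\partial_eF=-\frac12+\sum_{j\in\mathbb Z}\sigma'(y-j)\ell_j-\sum_{i=1}^ng_it_i\frac{\rho_i'}{\rho_i}.$$
The first sum is a convex combination of $\ell_J$ and $\ell_{J+1}$. The second has absolute value at most $1/8$ by (A.6). Step 3 now gives $|\partial_eF|\ge1/8$, a contradiction for small $c_0$. □

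**Features.** For $0\le j\le n$ and $s\in\mathcal S$, define vectors in $\mathbb R^{3D+1}$ by
$$f_{j,s}=\tfrac16\,\sigma(y-j)\,\Psi(\langle v_j,s\rangle)\,(1,v_{j-1},v_j,v_{j+1}),\qquad z_j=(3,s_{j-1},s_j,s_{j+1}).$$
The $f_{j,s}$ do not depend on the secrets. We have $\|f_{j,s}\|\le1$, $\|z_j\|^2=12$ and
$$H=\sum_{j=0}^n\langle f_{j,s_j},z_j\rangle.$$

Below, $\partial^q$ denotes the $q$-th derivative along a line with unit direction $(\dot y,\dot u)$. Bounds on these derivatives give the same bounds on operator norms, because derivative tensors are symmetric.

**Lemma A.2.** *For each such direction there are numbers $\bar\eta_j\in[0,C]$ with $\sum_j\bar\eta_j\le C\log n$ and $\sum_j\rho_j\bar\eta_j^2\le C$, such that for $1\le q\le p+2$,*
$$\sum_{s}\|\partial^qf_{j,s}\|\le C\bar\eta_j^{\,q}.$$
*Moreover, $|\partial U|\le C\sqrt n$ and $|\partial^qU|\le C\log n$ for $2\le q\le p+2$.*

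*Proof.* Put $\eta_j=\|\dot u_j\|/\rho_j+\rho_j^{-2}$, with $\dot u_j=0$ outside $1,\dots,n$. Let $\bar\eta_j=\eta_{j-1}+\eta_j+\eta_{j+1}$. The bounds on $\bar\eta_j$ follow from (A.3), Cauchy–Schwarz and $\rho_{j\pm1}\le C\rho_j$.

The $q$-th derivative of $(\rho,u)\mapsto u/\sqrt{\rho^2+\|u\|^2}$ has norm at most $C\rho^{-q}$, in every dimension. The $q$-th derivative of the curve $(\rho_j,u_j)$ has norm at most $C\rho_j\eta_j^q$. The chain rule gives $\|\partial^qv_j\|\le C\eta_j^q$. Derivatives of $\sigma(y-j)$ vanish unless $|y-j|\le1$, in which case $\eta_j\ge c$. By (A.2), at most one $s$ contributes near any point. This proves the feature bound.

On the support of $\Phi(t_j)$ we have $\|u_j\|\ge10$, where the Euclidean norm has bounded derivatives. Thus $|\partial^q\Phi(t_j)|\le C(\|\dot u_j\|+\rho_j^{-1})^q$. Sum over $j$ using (A.3), and note that the derivatives of $U_0$ are bounded. □

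### A.3 Embedding the Chain in a Bandit

Let $m=1$ if $p=0$, and $m=\max\{1,\lfloor\bar W/2\rfloor\}$ otherwise. Put $h=n/m$ and $\delta=(mn)^{-1/(2p+2)}$. Since $m\le n^p$ and $m\le n^{(2p+1)/(2p+3)}$,
$$n^{-1/2}\le\delta\le1,\qquad h^{-1}\le\delta,\qquad n^{-1}\le\delta^{p+1},\qquad\log n\le Ch. \tag{A.7}$$

**Regions.** Cut the real line at $h,2h,\dots,(m-1)h$ to obtain intervals $I_1,\dots,I_m$. Choose smooth functions $\chi_i,\bar\chi_i$ of $y$, with values in $[0,1]$ and $q$-th derivatives bounded by $C_qh^{-q}$, such that:

- $\chi_i=1$ on $I_i$, and $\chi_i=0$ at distance at least $h$ from $I_i$;
- $\bar\chi_i=1$ within distance $h$ of $I_i$, and $\bar\chi_i=0$ at distance at least $2h$.

Define region weights and amplification factors by
$$\mu_i(y)=\frac{e^{\Lambda\chi_i(y)}}{\sum_{l=1}^me^{\Lambda\chi_l(y)}},\qquad\kappa_{ij}^2=\min\big\{m,\;1+(\operatorname{dist}(j,I_i)-2h)_+\big\}.$$
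Then $1\le\kappa_{ij}\le\sqrt m$, and $\kappa_{ij}\le2\rho_j$ on the support of $\bar\chi_i$. Also,
$$\sum_{j=0}^n\kappa_{ij}^{-2}\le\frac{n+1}m+C(h+\log n)\le\frac{Cn}m. \tag{A.8}$$

**The instance.** A context $x$ consists of independent uniform vectors $x_{j,s}\in\{\pm1\}^{3D+1}$, for $0\le j\le n$ and $s\in\mathcal S$. Define
$$S_i=\frac1{\Lambda\sqrt{mn}}\sum_{j,s}\kappa_{ij}\langle x_{j,s},f_{j,s}\rangle,\qquad Z_i=\frac{\sqrt m}{\Lambda\sqrt n}\sum_j\kappa_{ij}^{-1}\langle x_{j,s_j},z_j\rangle.$$
Independence gives $\mathbb E[S_iZ_i]=H/(\Lambda^2n)$.

Both $S_i$ and $Z_i$ are sums of independent signs. By (A.2) and (A.8), their squared coefficients total at most $C/\Lambda^2$. For large $C_*$, Hoeffding's inequality gives, at every fixed $(y,u)$,
$$\Pr(|S_i|\ge1/4)\le e^{-\Lambda},\qquad\Pr(|Z_i|\ge1/4)\le e^{-\Lambda}. \tag{A.9}$$

Fix a smooth, odd, nondecreasing function $\tau$ with $|\tau|\le1/2$ that equals the identity on $[-1/4,1/4]$ and is constant on $[1,\infty)$. Let $\tilde U=20n\,\tau(U/(20n))$.

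Actions are pairs $(i,b)$ with $0\le i\le m$ and $b=\pm1$. Rewards are Bernoulli, and the instance is given by the following table.

| Action | $\beta$ | $\pi$ | $\bar r$ |
|---|---|---|---|
| $(0,b)$ | $\frac14$ | $\frac14\big(1+\frac{2b\tilde U}{\Lambda^2n}\big)$ | $\frac{1+b}2$ |
| $(i,b)$, $i\ge1$ | $\frac1{4m}$ | $\frac{\mu_i}4\big(1+b\bar\chi_i\tau(S_i)\big)$ | $\frac12+b\,\tau(Z_i)$ |

Only the reward depends on the secrets. Thus $|\mathcal F|\le|\mathcal S|^n$ and $d=1+nD$, as claimed. The parentheses in the policy column lie in $[1/2,3/2]$, so $\pi/\beta\le3m/2\le W$.

**Lemma A.3.** *For a sufficiently large constant $C_1$, parameterize the policy by $\theta=C_1\Lambda\delta\,(y,u)$. Then Assumption 4.2 holds and $\nabla_\theta V$ is 1-Lipschitz. With $\epsilon_*=1/(\Lambda^4n\delta)$, every $\epsilon_*$-solution has $\xi_n>0.8$.*

*Proof.* **Policy derivatives.** Work in the coordinates $(y,u)$. On the support of $\bar\chi_i$, Lemma A.2 and (A.7) give, for every context,
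$$|\partial S_i|\le\frac{C\sqrt D\log n}{\Lambda\sqrt n}\le C\Lambda\delta,\qquad|\partial^qS_i|\le\frac{C\sqrt D}{\Lambda\sqrt{mn}}\le C\delta^q\quad(2\le q\le p+1).$$
The first bound uses $\kappa_{ij}\le\sqrt m$, and the second uses $\kappa_{ij}\le2\rho_j$.

For $1\le q\le p+1$, we similarly have $|\partial^q(U/n)|\le C(\Lambda\delta)^q$ and $|\partial^q\bar\chi_i|\le C\delta^q$. Derivatives of log-sum-exp are joint cumulants, so they are bounded by products of sup norms, independently of $m$. Hence
$$|\partial^q\log\mu_i|\le C(\Lambda/h)^q\le C(\Lambda\delta)^q.$$
The chain rule now gives $|\partial^q\log\pi|\le C(\Lambda\delta)^q$. Rescaling proves Assumption 4.2.

**Value.** Summing over actions gives
$$V=\frac12+\frac{H+\tilde U+\mathcal E}{2\Lambda^2n},\qquad\mathcal E=\Lambda^2n\sum_{i=1}^m\mu_i\,\mathbb E\big[\bar\chi_i\tau(S_i)\tau(Z_i)-S_iZ_i\big]. \tag{A.10}$$
The integrands and their first two derivatives are bounded everywhere by $(n\Lambda)^C$.

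Fix $(y,u)$. If $\operatorname{dist}(y,I_i)\ge h$, then $\mu_i$ and its first two derivatives are at most $C\Lambda^2e^{-\Lambda}$ in absolute value. Otherwise $\bar\chi_i=1$ near $y$. By (A.9), the integrand then vanishes near $(y,u)$, except on contexts of total probability at most $2e^{-\Lambda}$. For large $C_*$, it follows that
$$|\mathcal E|,\ \|\nabla\mathcal E\|,\ \|\nabla^2\mathcal E\|\le(n\Lambda)^Ce^{-\Lambda}\le e^{-\Lambda/2}.$$

Lemma A.2 gives $\|\nabla^2H\|\le C$ and $\|\nabla^2\tilde U\|\le C\log n$. Since $n\delta^2\ge1$, equation (A.10) implies $\|\nabla_\theta^2V\|\le1$.

**Solutions.** At an $\epsilon_*$-solution, the value condition and (A.10) give
$$H+\tilde U\ge-2-2\Lambda^2n\epsilon_*\ge-n.$$
Thus $\tilde U\ge-4n$. Since also $U\le1$, we have $\tilde U=U$ near this point. The gradient condition then gives
$$\|\nabla(H+U)\|\le2C_1/\Lambda+e^{-\Lambda/2}\le c_0/\sqrt{\log n}$$
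for large $C_*$. Lemma A.1 completes the proof. □

### A.4 Each Round Reveals One Secret

*Proof of Theorem 4.3.* Draw $s_1,\dots,s_n$ independently and uniformly from $\mathcal S$.

For $1\le t\le T$, form $Z_i^t$ from $Z_i$ by replacing $x_{j,s_j}$, for each $j\ge t$, with a fresh independent sign vector. Define a substitute reward $\bar r^t$ by replacing $\tau(Z_i)$ with the average of $\tau(Z_i^t)$ over the fresh signs. The absolute values of the entries of $z_j$ do not depend on the secrets. Hence $\bar r^t$ depends only on $s_1,\dots,s_t$.

Simulate the method by answering all round-$t$ queries exactly under Bernoulli rewards with mean $\bar r^t$. In this simulation, the round-$t$ queries are independent of $s_t,\dots,s_n$, and the output is independent of $s_n$. We show that the simulated answers are valid for the true reward with high probability.

**Moment queries.** For a round-$t$ query $\psi$, let $\Delta\psi(x,a)=\psi(x,a,1)-\psi(x,a,0)$. The answer has error $\mathbb E[\Delta\psi\,(\bar r-\bar r^t)]$.

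Each $Y\in\{Z_i,Z_i^t\}$ satisfies the tail bound (A.9) and $\mathbb EY^2\le1$. Therefore
$$\mathbb E|\tau(Y)-Y|\le\sqrt{\mathbb EY^2\,\Pr(|Y|\ge1/4)}\le e^{-\Lambda/2}.$$
Removing both applications of $\tau$ changes the error by at most $2e^{-\Lambda/2}$. What remains is $\sum_{j=t}^n\langle\hat\psi_{j,s_j},z_j\rangle$, where
$$\hat\psi_{j,s}=\mathbb E[\psi_j(x)\,x_{j,s}],\qquad\psi_j(x)=\frac{\sqrt m}{\Lambda\sqrt n}\cdot\frac1{4m}\sum_{i=1}^m\sum_{b=\pm1}\frac{b\,\Delta\psi(x,(i,b))}{\kappa_{ij}}.$$

We have $|\psi_j|\le1$, and the coordinates of $x$ are orthonormal. Bessel's inequality gives $\sum_s\|\hat\psi_{j,s}\|^2\le1$. For $j\ge t$, the secret $s_j$ is uniform and independent of $\psi$, so
$$\mathbb E\|\hat\psi_{j,s_j}\|\le|\mathcal S|^{-1/2}\le e^{-\Lambda/2}.$$
The expected absolute error is thus at most $5ne^{-\Lambda/2}$. By Markov's inequality and a union bound, some moment answer is invalid with probability at most $5nkTe^{-\Lambda/2}/\lambda$.

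**Exact queries.** Suppose a round-$t$ parameter has $\xi_j<0.8$ for all $t\le j\le n$. Near this parameter, $S_i$ involves none of the replaced vectors. The pairs $(S_i,Z_i)$ and $(S_i,Z_i^t)$ then have the same law. So the true and substitute values agree on a neighborhood, and all their derivatives agree. By (A.2), this condition fails for some query with probability at most $nkTe^{-\Lambda}$.

**Conclusion.** Define the actual answering rule to return the simulated answer when it is valid, and the true answer otherwise. Outside the two events above, the actual run equals the simulation.

By (A.2), the simulated output has $\xi_n>0.8$ with probability at most $e^{-\Lambda}$. Lemma A.3 therefore bounds the probability of an $\epsilon_*$-solution by
$$5nkTe^{-\Lambda/2}/\lambda+(nkT+1)e^{-\Lambda}\le1/10$$
for large $C_*$. By averaging, some fixed choice of secrets satisfies the same bound.

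Finally, $T\le n\le4T$ and $\Lambda=O(\mathcal L)$. Also $m\ge\bar W/4$ when $p\ge1$, and $m=1$ when $p=0$. Hence
$$\epsilon_*=\frac{(mn)^{1/(2p+2)}}{\Lambda^4n}\ge\frac{c_p\,\varepsilon_p(T,W)}{\mathcal L^4}.$$
This proves the theorem. □
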